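# Four Forward Passes Beat One Gradient: What Aggregation Buys in Differentially Private Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao et al. observed that jointly clipping several loss evaluations of each record can outperform private gradient methods in language model fine-tuning. This raises two questions. Can loss values be inherently more useful than a gradient under differential privacy? If so, how many must be aggregated?

We answer both questions for finding stationary points of smooth, Lipschitz, nonconvex losses in high dimension. Let $N=n\sqrt{\rho/d}$ for $n$ records, $d$ parameters and Rényi privacy budget $\rho$. If each private release uses one gradient or at most three loss values per record, the best achievable gradient norm is $N^{-1/2}$, up to logarithmic factors. The lower bound allows arbitrary release mechanisms, adaptive budgets and data reuse. Four loss values achieve $N^{-2/3}$, and aggregating more does not improve this exponent. Thus a forward-only method is polynomially more accurate, in the worst case, than every method that privatizes one gradient at a time.

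## 1 Introduction

Models fine-tuned on sensitive records can leak those records, and differential privacy (DP) is the standard protection. The usual algorithm, DPSGD [1], computes one gradient per record, clips it, and publishes a noisy sum. Zeroth-order methods save memory by using loss evaluations instead [14, 19, 23]. They are normally viewed as cheaper approximations to gradient methods.

Bao et al. [4] give evidence against this view. Their algorithm, DP-AggZO, evaluates each record's loss at $2K$ points and clips the resulting vector of differences as a whole. In their experiments, accuracy increases with $K$ and sometimes exceeds that of DP-AdamW. They see no comparable benefit without privacy.

There is a structural reason why privacy could make aggregation matter. A non-private algorithm can query a record repeatedly and combine the answers afterwards. A private algorithm pays for every release, so it must decide what to combine before adding noise.

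The analysis in [4] compares upper bounds for two particular algorithms, in the limit where loss differences become directional derivatives. It does not tell us whether aggregation can do something that a better clipping rule, optimizer or private mean estimator cannot. We show that it can, and we identify the number of loss values at which this happens.

### 1.1 Our Contribution

We consider methods whose privacy is accounted release by release, as it is for DPSGD and DP-AggZO. Table 1 gives their optimal error when $1\le N\lesssim\sqrt d/\log^2d$.

| Information used per record in one release | Optimal gradient norm | Records needed for error $\alpha$ |
|---|---|---|
| One gradient, together with its loss value | $N^{-1/2}$ | $\sqrt{d/\rho}\,\alpha^{-2}$ |
| Two or three loss values | $N^{-1/2}$ | $\sqrt{d/\rho}\,\alpha^{-2}$ |
| Four loss values | $N^{-2/3}$ | $\sqrt{d/\rho}\,\alpha^{-3/2}$ |
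| Polynomially many values and gradients | $N^{-2/3}$ | $\sqrt{d/\rho}\,\alpha^{-3/2}$ |

*Table 1: Matching upper and lower bounds, up to logarithmic factors.*

Our main result, Theorem 1, is the lower bound in the first two rows. It holds even though every individual loss is smooth, which is the assumption under which faster private methods exist. To our knowledge, the best previous lower bound for this class was of order $N^{-1}$ [3].

The four-value algorithm in Theorem 2 is a forward-only adaptation of known variance reduction methods [3, 9, 20]. Theorem 3, a by-product of our construction, supplies the lower bound in the last two rows.

## 2 Preliminaries

**Notations.** A dataset has $n$ records $x_1,\dots,x_n$, and $n$ is public. We write $\mathcal L(\theta;x)$ for a record's loss at $\theta\in\mathbb R^d$ and $\mathcal L(\theta)$ for the average loss. Vector norms are Euclidean and matrix norms are operator norms. The letters $C,c$ denote positive absolute constants that may change between occurrences.

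### 2.1 Differential Privacy

We use Rényi DP [16]. The order-two Rényi divergence is
$$D_2(P\|Q)=\log\mathbb E_Q\big[(dP/dQ)^2\big].$$
A bound at any higher order implies the same bound at order two. Our lower bounds assume only the latter.

Adding Gaussian noise of variance $s^2$ to a statistic of sensitivity $B$ costs $B^2/s^2$ at order two. Gaussian releases of total cost $\rho$ satisfy $\big(\rho/2+\sqrt{2\rho\log(1/\delta)},\delta\big)$-DP [16].

### 2.2 First-order and Zeroth-order Methods

DPSGD privatizes the vectors $\nabla\mathcal L(\theta;x_i)$. DPZero [23] privatizes the scalars
$$\Delta_z(\theta;x)=\frac{\mathcal L(\theta+\phi z;x)-\mathcal L(\theta-\phi z;x)}{2\phi}$$
for a public direction $z$. DP-AggZO privatizes the vector of these scalars over $K$ directions. In the limit $\phi\to0$ analyzed in [4], this vector is a function of one gradient.

## 3 Problem Definition

**Problem.** Call a dataset *regular* if every $\mathcal L(\cdot;x_i)$ is $1$-Lipschitz with a $1$-Lipschitz gradient, and $\mathcal L(0)-\inf\mathcal L\le1$. Given a regular dataset, we want a point $\hat\theta$ with small $\|\nabla\mathcal L(\hat\theta)\|$.

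**Definition 1 (Private method).** A *method with budget $\rho$* runs for a bounded number of rounds. In round $t$, using its random seed and the earlier releases, it chooses:

- a query for each record, asking for loss values or gradients at specified points;
- a cost $\varepsilon_{t,i}\ge0$ for each record;
- a randomized mechanism $\mathcal M_t$.

It releases $\mathcal M_t(\mathbf a)$, where $\mathbf a$ is the tuple of answers. Let $\mathbf a^{-i}$ be this tuple with its $i$th entry replaced by a fixed symbol $\bot$. For every tuple and along every transcript, we require
$$D_2\big(\mathcal M_t(\mathbf a)\,\|\,\mathcal M_t(\mathbf a^{-i})\big)\le\varepsilon_{t,i},\qquad \sum_t\varepsilon_{t,i}\le\rho\qquad\text{for all }i.$$
The output is a function of the seed and the releases.

The symbol $\bot$ can stand for a removed record or a fixed dummy answer, so both usual notions of adjacency are covered.

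**Definition 2 (Narrow method).** A method is *narrow* if each query asks either for the value and gradient at one point, or for values at no more than three arbitrary points.

**Examples.** DPSGD and DP-AdamW are narrow, including their variants with Poisson subsampling, public preconditioners or adaptive clipping thresholds. So are DPZero for every $\phi$, and DP-AggZO for every $K$ in the limit $\phi\to0$. Different records may be queried at different points, which covers single-epoch DP-FTRL [11]. The mechanisms need not be sums, need not use Gaussian noise, and need not be efficient.

## 4 Motivation and Idea

### 4.1 Revisiting the Convergence of DPSGD and DPZero

Private gradient descent [22] and DPZero [23] reach gradient norm $N^{-1/2}$, up to logarithms. No narrow method does better.

**Theorem 1 (Narrow methods).** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $0<\rho\le1$, and*
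$$1\le N:=n\sqrt{\rho/d}\le c\sqrt d/\log^2d.$$
*Consider a narrow method with budget $\rho$ for which $n$ and the total number of query points are at most $e^{c\sqrt d}$. There is a regular dataset on which, with probability at least $2/3$,*
$$\|\nabla\mathcal L(\hat\theta)\|\ge\frac{c}{\sqrt{N\log(eN)}}.$$

The theorem also applies under the effective-rank assumption of [4, 23]. Our construction can be placed in $r$ coordinates, with the remaining coordinates ignored. This gives the same statement with $r$ in place of $d$. In that range, the worst-case rate of DPZero is optimal among narrow methods up to logarithms.

### 4.2 Motivation: Noise That Cannot Be Subtracted

Suppose progress requires learning a hidden vector $v\in\mathbb R^m$. The relevant part of a record's loss will have the form
$$\ell\langle v+w,u\rangle+\langle b,\nu(u)\rangle+\zeta\ell+\zeta'\ell^2,\qquad \nu(u)=(u,1,\|u\|^2).\tag{1}$$
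The method controls the vector $u$ and the scalar gate $\ell$. The quantities $w,b,\zeta,\zeta'$ are random and belong to the record. The noise $w$ is comparable to $v$, while the *background* $(b,\zeta,\zeta')$ has much larger variance per coordinate.

Three loss values cannot separate the signal from the background. Any change in the signal can be imitated by a change of similar size in the background.

**Lemma 1 (Three-point interpolation).** *Let $\omega\in\mathbb R^m$ be a unit vector. Take three points $(\ell,u)\in[0,1]\times\mathbb R^m$, with $\|u\|\le12$ whenever $\ell>0$. There are $\beta\in\mathbb R^{m+2}$ and $\beta_1,\beta_2\in\mathbb R$, each of norm at most $C$, such that at all three points*
$$\ell\langle\omega,u\rangle=\langle\beta,\nu(u)\rangle+\beta_1\ell+\beta_2\ell^2.\tag{2}$$

A similar identity holds for one value and gradient.

**Challenge.** Smoothness forces the background to change slowly. Since records are reused, a method could learn about their backgrounds in early releases and exploit that knowledge later. We therefore cannot treat the background as fresh noise.

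Our instance has $T$ stages, each adding an independent increment to $b$. Information acquired $k$ stages earlier is followed by $k$ unknown increments, which reduce its usefulness by a factor $\sqrt k$. A martingale decomposition over dyadic values of $k$ shows that all such strategies together gain only a logarithmic factor.

### 4.3 Idea: Aggregating Four Loss Values

Evaluate (1) at the four combinations of two gates $\ell,\ell'$ and two vectors $u,u'$. The alternating sum is
$$(\ell-\ell')\langle v+w,u-u'\rangle.$$
The background cancels before clipping. The same cancellation helps for every smooth loss. The four-value statistic $\Delta_z(\theta;x)-\Delta_z(\theta';x)$ measures a change in gradient, and this change is small when $\theta$ is close to $\theta'$.

## 5 Our Solution: DP-4ZO

### 5.1 Algorithm

Fix an accuracy $\alpha\in(0,1)$ and an integer refresh period $q\ge1$. Set
$$S=\lceil\alpha^{-2}\rceil,\qquad\Lambda=\log(40ndS),\qquad s=\frac{\alpha}{6\sqrt{d\Lambda}},\qquad\phi=\frac{\alpha}{2q\sqrt d}.$$

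> **Algorithm 1: DP-4ZO**
>
> *Subroutine* $\mathrm{Est}(h,B,s')$: Draw a uniformly random orthonormal basis $z_1,\dots,z_d$. For each $k$, clip every $h(z_k,x_i)$ to magnitude $2B\sqrt{2\Lambda/d}$. Release their sum divided by $n$, plus $\mathcal N(0,s'^2)$, and call the result $Y_k$. Return $\sum_kY_kz_k$.
>
> Set $\theta_0=0$. For $t=0,\dots,S-1$:
>
> 1. If $q$ divides $t$, set $g_t=\mathrm{Est}\big(\Delta_z(\theta_t;x),\,1,\,s\big)$.
> 2. Otherwise, set $g_t=g_{t-1}+\mathrm{Est}\big(\Delta_z(\theta_t;x)-\Delta_z(\theta_{t-1};x),\,\alpha,\,s/\sqrt q\big)$.
> 3. If $\|g_t\|\le3\alpha$, output $\theta_t$ and stop. Otherwise, set $\theta_{t+1}=\theta_t-\alpha g_t/\|g_t\|$.
>
> If the loop ends, output $\theta_S$.

Each release uses at most four loss values per record, and only two when $q=1$.

### 5.2 Analysis

**Theorem 2 (Upper bounds).** *On every regular dataset, Algorithm 1 returns $\hat\theta$ with $\|\nabla\mathcal L(\hat\theta)\|\le4\alpha$ with probability at least $0.9$. It has budget $\rho$ in either of the following cases:*

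1. *$q=1$ and $N\ge24\Lambda\alpha^{-2}$;*
2. *$q=\lceil1/\alpha\rceil$ and $N\ge45\Lambda\alpha^{-3/2}$.*

Wider queries cannot improve the second exponent.

**Theorem 3 (Arbitrary width).** *Under the hypotheses of Theorem 1, but without narrowness, there is a regular dataset on which $\|\nabla\mathcal L(\hat\theta)\|\ge cN^{-2/3}$ with probability at least $2/3$.*

## 6 Lower Bounds

This section gives the construction and the main steps. All proofs are in Appendix A.

### 6.1 Setup

Fix an integer $T\ge2$ with $n,d\ge C_0T^2$, where $C_0$ is a large absolute constant. Put $m=\lfloor d/2\rfloor$ and $m'=\lfloor d/(2T)\rfloor$. Write
$$\theta=(u,y_1,\dots,y_T),\qquad u\in\mathbb R^m,\quad y_j\in\mathbb R^{m'},$$
ignoring unused coordinates.

**Cutoffs.** Let $H$ be a smooth function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $H'>0$ on $(0,1)$. For a vector $y$ of any dimension, define
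$$\chi(y)=H(12-\|y\|),\qquad \pi(y)=\chi(y)y,\qquad W_R(y)=\int_0^{\|y\|}H(t-10)\frac{Rt}{R+t}\,dt.$$
Thus $\|\pi(y)\|\le12$, and $\pi(y)=y$ when $\|y\|\le11$. Let $\sigma$ be a smooth, compactly supported function equal to the identity on $[-400,400]$.

**The common loss.** Independently draw *keys* $v_0,\dots,v_{T-1}\sim\mathcal N(0,I_m/m)$ and uniformly random unit *passwords* $p_1,\dots,p_T\in\mathbb R^{m'}$. Set
$$\gamma_j=\langle v_j,\pi(u)\rangle,\qquad a_j=\langle p_j,\pi(y_j)\rangle,$$
$$\lambda_j=H\Big(1-\sum_{l=1}^jH(5-a_l)\Big)\,H(3-a_{j+1}),\qquad \ell_j=\lambda_j\chi(u).$$
The gate $\lambda_j$ is supported on $\{a_1,\dots,a_j\ge4,\ a_{j+1}\le3\}$. These sets are pairwise disjoint. For constants $1\ll A_1\ll A_2$, let
$$\begin{aligned}F(\theta)={}&-\sum_{j=0}^{T-1}\lambda_j\big[\gamma_j+H(\gamma_j-1)(a_{j+1}+12)\big]\\&-A_1\sum_{j=1}^TH\Big(\frac{a_j-1}{5}\Big)+A_2\Big[W_{\sqrt T}(u)+\sum_{j=1}^TW_1(y_j)\Big].\end{aligned}$$

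Holding the first $j$ passwords exposes $v_j$. Aligning $u$ with $v_j$ exposes $p_{j+1}$. Once that password is held, the block $u$ is free for the next key.

**The records.** Each record has an independent random vector $\xi=(\xi_0,\dots,\xi_{T-1})$, where
$$\xi_j=(w_j,b_j,\zeta_j,\zeta_j')\in\mathbb R^m\times\mathbb R^{m+2}\times\mathbb R\times\mathbb R.$$
All coordinates are independent $\mathcal N(0,1/m)$. Write $\mu$ for this law, and use a superscript $(i)$ for record $i$. Put $e_0=1$ and $e_j=H(a_j-1)$ for $j\ge1$. We use two families:
$$f_{\rm I}(\theta;\xi)=F(\theta)-\sum_{j=0}^{T-1}\Big[\ell_j\langle w_j,u\rangle+\sqrt T(\zeta_j\ell_j+\zeta_j'\ell_j^2)+\chi(u/\sqrt T)\,e_j\,\sigma\big(\langle b_j,\nu(u)\rangle\big)\Big],$$
$$f_{\rm II}(\theta;\xi)=F(\theta)-T\sum_{j=0}^{T-1}\ell_j\langle w_j,u\rangle.$$
Family I proves Theorem 1 and family II proves Theorem 3. Set $M=1$ for family I and $M=T$ for family II. Let $\bar f$ be the average over the records.

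**Lemma 2 (Geometry).** *There is an event $\mathcal G$ of probability at least $1-CnTe^{-cm/T}$ on which:*

1. *The losses $f_{\rm I}(\sqrt T\theta;\xi^{(i)})/(CT)$ form a regular dataset. So do the losses $f_{\rm II}(\theta;\xi^{(i)})/(CT)$.*
2. *In both families, $\|\nabla\bar f(\theta)\|\ge1/4$ whenever $a_T<5$.*
3. *Every $\|b_j^{(i)}\|$ is at most $2$.*

Rescaling preserves query types, so we work with the unscaled losses.

### 6.2 The Ideal Run

Treat the method's output as a query in a final round with no release. Let $Q$ bound the total number of query points.

For $0\le J<T$, the *level-$J$ loss* is obtained by setting $p_j=0$ for all $j>J$ and deleting the term containing $H(\gamma_J-1)$. At query points with $\|u\|\le12$, we also replace $\sigma$ by the identity. This loss depends on a record only through $\xi_0,\dots,\xi_J$. It does not involve $v_j$ for $j>J$, and it involves $v_J$ and $w_J$ only through $v_J+Mw_J$.

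The *ideal run* starts at level $J=0$. In each round, after the queries are chosen, we repeatedly increase $J$ by one as long as $J<T$ and some current query point has $\gamma_J\ge1$. If $J=T$, the run *finishes* and stops. Otherwise, the queries are answered using the level-$J$ loss.

**Lemma 3 (Coupling).** *In the real run,*
$$\Pr[\mathcal G\text{ and }a_T(\hat\theta)\ge5]\le\Pr[\text{the ideal run finishes}]+QTe^{-m'/288}.$$

### 6.3 Bounding Progress

We measure progress on key $j$ with a vector $\Phi_j$. List the vectors $\pi(u)$ of all query points, starting with the round in which level $j$ is reached. Call them $\bar u_1,\bar u_2,\dots$, and define
$$h_s=\min\big\{1,e^{\sqrt m(\langle v_j,\bar u_s\rangle-1)}\big\},\qquad \kappa_s=h_s\prod_{s'<s}(1-h_{s'}),\qquad \Phi_j=\sum_s\kappa_s\bar u_s.\tag{3}$$
The list is empty if level $j$ is never reached. The weights $\kappa_s$ sum to at most one. If some point has $\langle v_j,\bar u_s\rangle\ge1$, they sum to exactly one and vanish after the first such point.

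Finishing requires these vectors to correlate with the records' noise.

**Lemma 4 (Progress requires correlation).** *In the ideal run,*
$$\Pr[\text{finish}]\le\frac{2}{MT}\sum_{i=1}^n\sum_{j=0}^{T-1}\mathbb E\langle w_j^{(i)},\Phi_j\rangle+\frac{576}{\sqrt m}+2Qe^{-\sqrt m/2}.$$

The next lemma is the only place where we use the form of a narrow query.

**Lemma 5 (Masking).** *In family I, fix the keys, passwords, a level $j$, and a narrow query. Let $1\le k\le j+1$. Suppose $\Psi\in L^2(\mu)$ is a function of the level-$j$ answer and of $\xi_0,\dots,\xi_{j-k}$. Then*
$$\Big\|\int\Psi(\xi)\,w_j\,d\mu(\xi)\Big\|\le\frac{C\|\Psi\|_{L^2(\mu)}}{\sqrt{mk}}.$$

Combining masking with privacy bounds the total correlation of each record.

**Lemma 6 (Privacy limits correlation).** *For a method with budget $\rho\le1$ and every record $i$,*
$$\sum_{j=0}^{T-1}\mathbb E\langle w_j^{(i)},\Phi_j\rangle\le\begin{cases}C\sqrt{\rho/m}\,\sqrt T&\text{for any method and either family},\\ C\sqrt{\rho/m}\,\log T&\text{for a narrow method and family I}.\end{cases}$$

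## 7 Related Work

**Private zeroth-order methods.** Tang et al. [19] and Zhang et al. [23] introduced private forward-only fine-tuning, and Bao et al. [4] introduced joint clipping over directions. Gollapudi et al. [10] study the reweighting caused by scalar clipping. Zhang, Tran and Cutkosky [24] and Kornowski et al. [12] use zeroth-order variance reduction for private nonsmooth optimization. These works do not give a lower bound separating aggregated loss values from single gradients.

**Private stationary points.** The exponent $2/3$ is due to Arora et al. [3] and Tran and Cutkosky [20]; see also [17]. Algorithm 1 follows this line and the normalized SPIDER iteration [9]. Theorem 1 shows that this improvement is unavailable to narrow methods. Lowy et al. [13] obtain further improvements in lower dimension through a warm start based on the exponential mechanism.

**Oracle lower bounds.** Our chain of hidden directions follows Carmon et al. [8]. Smooth gates depending on many coordinates appear in Arjevani et al. [2], who also raise the question of one versus two gradients per sample in non-private optimization. The closest private work is that of Menart and Nikolov [15]. They bound the running time of convex optimization with private oracles by showing that many high-dimensional vectors must be learned in turn. We bound accuracy when records are reused under a total privacy budget.

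**Fingerprinting.** Lemma 4 is a stopped, many-query version of the correlation argument used in fingerprinting and score attacks [6, 7]. The new ingredients are the slowly changing background, the three-point interpolation, and the decomposition of a record's likelihood ratio by the age of its information.

## 8 Conclusion

For smooth nonconvex losses in high dimension, aggregation before privatization changes the optimal rate, and the change occurs at exactly four loss values. The gain comes from cancelling a record's slowly varying gradient between two base points. Estimating one gradient along more directions cannot provide it.

These are worst-case results for the model in Definition 1. They do not explain the benchmark gains in [4], which are compatible with constant-factor or instance-specific improvements. We leave open the rates in lower dimension, and whether the four-value upper bound can depend on effective rank in place of $d$.

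## A Appendix

### A.1 Additional Background

**Concentration** [5, 21]. A $k\times l$ matrix with independent $\mathcal N(0,1/m)$ entries has norm at most $(\sqrt k+\sqrt l)/\sqrt m+t$, except with probability $e^{-mt^2/2}$. A vector with law $\mathcal N(0,I_m/m)$ has norm in $[1/2,2]$, except with probability $2e^{-cm}$. A standard Gaussian vector in $\mathbb R^k$ has norm at most $\sqrt k+t$, except with probability $e^{-t^2/2}$. If $p$ is a uniform unit vector in $\mathbb R^k$ and $\|y\|\le1$, then $\Pr[\langle p,y\rangle\ge t]\le e^{-kt^2/2}$.

**Martingales.** Let $R_t$ be a square-integrable Hilbert-valued martingale on a finite time interval, with $R_0=0$. Doob's inequality states that $\mathbb E\max_t\|R_t\|^2\le4\mathbb E\|R_{\rm end}\|^2$. Lenglart's inequality [18], applied to $\|R_t\|^2$ with exponent $1/2$, gives
$$\mathbb E\max_t\|R_t\|\le3\,\mathbb E\Big(\sum_t\mathbb E\big[\|R_t-R_{t-1}\|^2\mid\text{past}\big]\Big)^{1/2}.\tag{4}$$

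All release spaces are standard Borel, so the densities below have jointly measurable versions.

### A.2 Analyses

**Proof of Lemma 1.** If at most one point has $\ell>0$, take $\beta=0$ and $\beta_2=0$. Let $\beta_1$ be the value of $\langle\omega,u\rangle$ at that point, or zero if there is none.

Otherwise, order the points $P=(\ell,u)$ so that $\|P_1\|,\|P_2\|\le13$. Let $B(P)=\ell\langle\omega,u\rangle$. It suffices to interpolate $B$ by an affine function plus a multiple of $\|P\|^2$, with bounded coefficients.

Take a line through $P_1$ and $P_2$, with unit direction $e$ and orthogonal projection $\Pi$. The quadratic $G(P)=B(P)-B(e)\|P\|^2$ is affine along this line. Therefore
$$g(P)=B(e)\|P\|^2+G(\Pi P)$$
has the required form, has bounded coefficients, and equals $B$ at $P_1$ and $P_2$. Its error at $P_3$ is $E=G(P_3)-G(\Pi P_3)$.

If $\|P_3\|\le52$, then $|E|\le C\|P_3-\Pi P_3\|$. When $E\ne0$, correct it by a bounded multiple of $\langle e',P-P_1\rangle$, where $e'$ is the unit vector along $P_3-\Pi P_3$.

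If $\|P_3\|>52$, then $|E|\le C\|P_3\|^2$. Correct it by a bounded multiple of $\langle P-P_1,P-P_2\rangle$, whose value at $P_3$ is at least $\|P_3\|^2/4$. Both corrections vanish at $P_1$ and $P_2$. ∎

**Proof of Lemma 2.** Let $\mathcal G$ be the event that all of the following hold:

- Every key has norm in $[1/2,2]$.
- For every record and every $j$, we have $\|w_j\|\le2$ and $|\zeta_j|,|\zeta_j'|\le T^{-1/2}$.
- For every record, the matrix with columns $b_0,\dots,b_{T-1}$ has norm at most $2$, and its last row has norm at most $2T^{-1/2}$.
- For every $j$, the averages over records satisfy $\|\bar w_j\|\le2n^{-1/2}$ and $|\bar\zeta_j|,|\bar\zeta_j'|\le(nT)^{-1/2}$.
- For every $j$, the matrix with columns $b_j^{(1)},\dots,b_j^{(n)}$ has norm at most $2+\sqrt{n/m}$.

Since $d\ge C_0T^2$, each of these $O(nT)$ conditions fails with probability at most $2e^{-cm/T}$. Part 3 is immediate.

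*Regularity.* The function $D_l=H(5-a_l)$ is nonnegative and has bounded Hessian, so $\|\nabla D_l\|^2\le CD_l$. Different $D_l$ depend on different blocks. On the support of $\lambda_j$, we have $\sum_{l\le j}D_l\le1$, so this sum has bounded gradient and Hessian there. Hence the same holds for $\lambda_j$, uniformly in $T$.

The gates have disjoint supports. Thus the gated terms together have value, gradient and Hessian $O(1)$ in family I, and $O(T)$ in family II. The remaining terms of $F$ separate over blocks. Together they have gradient $O(\sqrt T)$ and Hessian $O(1)$.

For the background term, put $t_j(u)=\langle b_j,\nu(u)\rangle$. On $\|u\|\le12\sqrt T$, the Jacobian of $(t_0,\dots,t_{T-1})$ has norm at most $2+2(2T^{-1/2})\|u\|\le C$. Also, $\sum_j\|\nabla^2t_j\|\le4$. It follows that $\sum_je_j\sigma(t_j)$ has value $O(T)$, gradient $O(\sqrt T)$ and Hessian $O(1)$ on this region. Multiplication by $\chi(u/\sqrt T)$ makes these bounds hold everywhere.

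Finally, $\bar f(0)-\inf\bar f\le CT$ in both families. This proves part 1.

*The average noise.* Put $\eta=2n^{-1/2}+m^{-1/2}$ and $s_j(u)=n^{-1}\sum_i\sigma(\langle b_j^{(i)},\nu(u)\rangle)$. The last condition of $\mathcal G$, together with $|\sigma(t)|\le C|t|$ and $|\sigma'|\le C$, gives
$$|s_j(u)|\le C\eta(1+\|u\|)^2,\qquad\|\nabla s_j(u)\|\le C\eta(1+\|u\|).$$
The averaged gated noise has gradient at most $CT\eta$ in either family. The background vanishes for $\|u\|\ge12\sqrt T$. Taking $C_0$ large makes $T\eta$ small, and we obtain
$$\|\nabla_u(\bar f-F)\|\le\tfrac1{100}\min\{1+\|u\|,\sqrt T\}.\tag{5}$$
Moreover, when $\|u\|\le11$, the gradient of $\bar f-F$ in each single block has norm at most $1/8$.

*Large blocks.* Suppose $\|u\|\ge11$. The radial derivative of $F$ in $u$ is at least $(A_2/2)\min\{\|u\|,\sqrt T\}-C$. For large $A_2$, (5) gives part 2. If instead $\|u\|<11$ and some $\|y_j\|\ge11$, the radial derivative of $F$ in $y_j$ is at least $A_2/2-C(A_1+1)\ge1$. This again suffices.

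*Small blocks.* Now suppose every block has norm less than $11$, so $\pi$ is locally the identity. Let $j+1$ be the first index with $a_{j+1}<5$. Regard $F$, without its $W$ terms, as a function of the variables $a_l$ and $\gamma_l$. There are three cases.

- If $2\le a_{j+1}<5$, its derivative in $a_{j+1}$ is at most $-cA_1+C\le-1$.
- If $a_{j+1}<2$ and $\gamma_j\ge2$, then $\lambda_j=1$, and its derivative in $a_{j+1}$ is at most $-1$.
- If $a_{j+1}<2$ and $\gamma_j<2$, then $\lambda_j=1$, and its derivative in $\gamma_j$ is at most $-1$. No other $\gamma_l$ contributes.

In each case, the selected variable is $\langle p,y\rangle$ for a block $y$ and a vector $p$ with $\|p\|\ge1/2$ and $\langle p,y\rangle\le5\|p\|$. Set $p'=p$ if $\|y\|\le10$ or $\langle p,y\rangle\le0$. Otherwise, set $p'=p-\langle p,y\rangle y/\|y\|^2$.

Then $\|p'\|\le\|p\|$ and $\langle p,p'\rangle\ge\frac34\|p\|^2$. The block's $W$ term has nonpositive derivative along $p'$. Hence the gradient of $F$ in this block has norm at least $3/8$. Subtracting the noise bound $1/8$ proves part 2. ∎

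**Proof of Lemma 3.** Call the ideal run *lucky* if, in some round at level $J$, a query point has $a_j\ge1$ for some $j>J$. Until level $j$ is reached, the ideal run can be generated without $p_j$. Since $\|\pi\|\le12$, a union bound gives $\Pr[\text{lucky}]\le QTe^{-m'/288}$.

Couple the two runs by using the same randomness. Suppose $\mathcal G$ holds, and the ideal run is not lucky and does not finish. Every query point at level $J$ then has $\gamma_J<1$ and $a_j<1$ for all $j>J$. Setting the later passwords to zero and deleting the term containing $H(\gamma_J-1)$ changes nothing in a neighborhood of the point.

On $\mathcal G$, we also have $|\langle b_j,\nu(u)\rangle|<400$ for $\|u\|\le13$. So replacing $\sigma$ changes nothing either. By induction, the runs agree, and their output has $a_T<1$. ∎

**Proof of Lemma 4.** Fix $j$. Modify the ideal run so that its level never exceeds $j$. This does not change $\Phi_j$, because the weights in (3) vanish after the first point that would raise the level.

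The modified transcript depends on $v_j$ and the $w_j^{(i)}$ only through the sums $V_i=v_j+Mw_j^{(i)}$. The Gaussian vector
$$Z=v_j-\frac1M\sum_iw_j^{(i)}$$
is uncorrelated with every $V_i$, and hence independent of them. Its covariance is $(1+n/M^2)I_m/m$. Furthermore, $v_j$ equals $Z/(1+n/M^2)$ plus a linear function of the $V_i$.

Condition on the $V_i$ and on all randomness other than $v_j$ and the $w_j^{(i)}$. The list $(\bar u_s)$ is now fixed, and $\Phi_j$ is a Lipschitz function of $v_j$. Gaussian integration by parts in $Z$ gives
$$\mathbb E\langle v_j,\Phi_j\rangle=\frac1M\sum_i\mathbb E\langle w_j^{(i)},\Phi_j\rangle+\frac1m\mathbb E\operatorname{div}_{v_j}\Phi_j.\tag{6}$$

Almost everywhere, $\|\nabla h_s\|\le12\sqrt m\,h_s$. From (3),
$$\sum_{s'}\Big|\frac{\partial\kappa_{s'}}{\partial h_s}\Big|\le2\prod_{s''<s}(1-h_{s''}).$$
Therefore $\sum_s\|\nabla\kappa_s\|\le24\sqrt m\sum_s\kappa_s\le24\sqrt m$, and $|\operatorname{div}\Phi_j|\le288\sqrt m$.

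For $t\le1/2$, we have $(1/2-t)e^{\sqrt m(t-1)}\le e^{-\sqrt m/2}$. Hence
$$\langle v_j,\Phi_j\rangle\ge\tfrac12\sum_s\kappa_s-Qe^{-\sqrt m/2}.$$
The weights sum to one whenever the original ideal run finishes. Substitute these bounds into (6) and average over $j$. ∎

**Proof of Lemma 5.** Fix a unit vector $\omega$, and write $\ell$ for the gate $\ell_j$ of the level-$j$ loss. We first choose bounded coefficients $\beta,\beta_1,\beta_2$.

For a query of at most three values, use Lemma 1.

For a gradient query at a point with coordinates $u^\circ$ and gate $\ell^\circ>0$, choose
$$\langle\beta,\nu(u)\rangle=\ell^\circ\langle\omega,u-u^\circ\rangle,\qquad\beta_1=\langle\omega,u^\circ\rangle,\qquad\beta_2=0.$$
The two sides of (2) then differ by $(\ell-\ell^\circ)\langle\omega,u-u^\circ\rangle$. This difference has zero value and gradient at the query point.

For a gradient query with $\ell^\circ=0$, choose all coefficients to be zero. Since $\ell$ is smooth and nonnegative, its gradient also vanishes there.

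Now translate the record, for any $t\in\mathbb R$, by
$$w_j\mapsto w_j+t\omega,\qquad \zeta_j\mapsto\zeta_j-\frac{t\beta_1}{\sqrt T},\qquad \zeta_j'\mapsto\zeta_j'-\frac{t\beta_2}{\sqrt T},$$
$$b_l\mapsto b_l-\frac{t\beta}{k}\qquad(j-k<l\le j).$$

This leaves the answer unchanged. Near a point with $\ell>0$, we have $e_0=\dots=e_j=1$, the cutoff $\chi(u/\sqrt T)$ equals one, and $\sigma$ has been replaced by the identity. The change in loss is therefore $-t$ times the difference of the two sides of (2). At a value query with $\ell=0$, equation (2) gives $\langle\beta,\nu(u)\rangle=0$, so every argument of $\sigma$ is unchanged. At a gradient query with $\ell=0$, only $w_j$ moves, and it does not affect the answer.

The translation also fixes $\xi_0,\dots,\xi_{j-k}$. Thus $\Psi$ is constant along its direction, and is independent of the Gaussian coordinate of $\xi$ in that direction. Consequently,
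$$\mathbb E_\mu[\Psi\langle w_j,\omega\rangle]=\mathbb E_\mu\Big[\Psi\Big(\frac1k\sum_{j-k<l\le j}\langle b_l,\beta\rangle+\frac{\beta_1\zeta_j+\beta_2\zeta_j'}{\sqrt T}\Big)\Big].$$
The Gaussian in parentheses has variance at most $C/(mk)$, because $k\le T$. Apply Cauchy–Schwarz and maximize over $\omega$. ∎

**Proof of Lemma 6.** Fix record $i$. Condition on the keys, passwords, seed and other records. Let $\mathbb E_\bot$ refer to the ideal run in which every answer of record $i$ is replaced by $\bot$. Write $\varepsilon_t=\varepsilon_{t,i}$ and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

*The likelihood martingale.* Let $L_t(\xi)$ be the density of the first $t$ releases when record $i$ is $\xi$, relative to this reference run. Then $L_0=1$ and
$$L_t(\xi)=L_{t-1}(\xi)\big(1+X_t(\xi)\big).$$
For a fixed transcript, $X_t$ depends on $\xi$ only through its answer in round $t$. Definition 1 gives
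$$\mathbb E_\bot[X_t(\xi)\mid\text{past}]=0,\qquad\mathbb E_\bot[X_t(\xi)^2\mid\text{past}]\le e^{\varepsilon_t}-1\le2\varepsilon_t.\tag{7}$$
Thus $L_t$ is an $L^2(\mu)$-valued martingale. Also, $L_t(\xi)^2\exp(-\sum_{s\le t}\varepsilon_s)$ is a supermartingale, so $\mathbb E_\bot\|L_t-1\|_\mu^2\le e^\rho-1\le2\rho$.

Let $\tau_j$ be the number of releases at levels below $j$. It is a stopping time, because the level of a round is determined before its release. Put $L^{(j)}=L_{\tau_j}$, with $L^{(j)}=1$ for $j\le0$. The function $L^{(j)}$ depends only on $\xi_0,\dots,\xi_{j-1}$. Orthogonality of martingale increments gives
$$\sum_{j=0}^{T-1}\mathbb E_\bot\|L^{(j+1)}-L^{(j)}\|_\mu^2\le2\rho.\tag{8}$$
Define $U_j=\max_{\tau_j\le t\le\tau_{j+1}}\|L_t-L^{(j)}\|_\mu$. By Doob's inequality,
$$\sum_j\mathbb E_\bot U_j^2\le8\rho.\tag{9}$$

*Reduction to a vector martingale.* Set
$$R_t^j=\int L_{t\wedge\tau_{j+1}}(\xi)\,w_j\,d\mu(\xi).$$
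This martingale vanishes for $t\le\tau_j$.

Split $\Phi_j=\sum_t\Phi_{j,t}$ according to the round of each query point. The vector $\Phi_{j,t}$ is determined before release $t$. It vanishes unless $t-1\le\tau_{j+1}$, and $\sum_t\|\Phi_{j,t}\|\le12$. Changing measure separately for each $t$ yields
$$\mathbb E\langle w_j^{(i)},\Phi_j\rangle=\sum_t\mathbb E_\bot\langle R_{t-1}^j,\Phi_{j,t}\rangle\le12\,\mathbb E_\bot\max_t\|R_t^j\|.\tag{10}$$

For every $\Psi\in L^2(\mu)$, testing against unit vectors and applying Cauchy–Schwarz gives
$$\Big\|\int\Psi w_j\,d\mu\Big\|\le\|\Psi\|_\mu/\sqrt m.\tag{11}$$
Hence $\max_t\|R_t^j\|\le U_j/\sqrt m$. Equations (9) and (10) now prove the first bound.

*Narrow methods.* For each power of two $k\le j$, define
$$D_{j,k}=L^{(j-k+1)}-L^{(j-2k+1)}.$$
This function depends only on $\xi_0,\dots,\xi_{j-k}$. It spans at most $k$ consecutive increments in (8), and for fixed $k$ each increment occurs for at most $k$ values of $j$. Therefore
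$$\sum_{j\ge k}\mathbb E_\bot\|D_{j,k}\|_\mu^2\le2k\rho.\tag{12}$$

In a round with $\tau_j<t\le\tau_{j+1}$, telescoping gives
$$L_{t-1}=\big(L_{t-1}-L^{(j)}\big)+\sum_kD_{j,k}+1.$$
Substitute this into $R_t^j-R_{t-1}^j=\int L_{t-1}X_tw_j\,d\mu$. Bound the first term by (11). Apply Lemma 5 to $D_{j,k}X_t$ with parameter $k$, and to $X_t$ with parameter $j+1$.

For any function $D$ determined by the past, (7) implies $\mathbb E_\bot[\|DX_t\|_\mu^2\mid\text{past}]\le2\varepsilon_t\|D\|_\mu^2$. Minkowski's inequality therefore gives, along every path,
$$\mathbb E_\bot\big[\|R_t^j-R_{t-1}^j\|^2\mid\text{past}\big]\le\frac{C\varepsilon_t}{m}B_j^2,$$
where
$$B_j=U_j+\sum_k\frac{\|D_{j,k}\|_\mu}{\sqrt k}+\frac1{\sqrt{j+1}}.$$

Let $\rho_j=\sum_{\tau_j<t\le\tau_{j+1}}\varepsilon_t$. These random budgets satisfy $\sum_j\rho_j\le\rho$ on every path. By (4) and Cauchy–Schwarz,
$$\sum_j\mathbb E_\bot\max_t\|R_t^j\|\le\frac C{\sqrt m}\,\mathbb E_\bot\sum_j\sqrt{\rho_j}\,B_j\le C\sqrt{\frac\rho m}\Big(\sum_j\mathbb E_\bot B_j^2\Big)^{1/2}.$$
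Finally, (9), (12) and Minkowski's inequality show that
$$\Big(\sum_j\mathbb E_\bot B_j^2\Big)^{1/2}\le\sqrt{8\rho}+(1+\log_2T)\sqrt{2\rho}+\sqrt{1+\log T}\le C\log T.$$
Combine this with (10) and remove the conditioning. ∎

**Proof of Theorems 1 and 3.** For Theorem 1, use family I with $T=\lceil C_1N\log(eN)\rceil$. For Theorem 3, use family II with $T=\lceil C_1N^{2/3}\rceil$. By Lemma 6, the first term in Lemma 4 is at most
$$\frac{CN\log T}{T}\qquad\text{or}\qquad\frac{CN}{T^{3/2}},$$
respectively. Choose the absolute constant $C_1$ so that it is at most $1/6$.

Next choose the constant $c$ in the hypotheses sufficiently small. The inequality $1\le c\sqrt d/\log^2d$ forces $d$ to be large. In both cases,
$$T^2\le4C_1^2N^2\log^2d\le4C_1^2c\,N\sqrt d.$$
Since $N\sqrt d\le\min\{n,d\}$, we have $n,d\ge C_0T^2$, as required. In particular, $m/T$ and $m'$ are at least $\sqrt d$.

The bounds on $n$ and $Q$ now make the remaining error terms in Lemmas 2, 3 and 4 sum to at most $1/6$. With probability at least $2/3$, therefore, $\mathcal G$ holds and $a_T(\hat\theta)<5$. By averaging, some fixed instance satisfying $\mathcal G$ has $a_T(\hat\theta)<5$ with probability at least $2/3$ over the method's randomness.

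On this instance, $\|\nabla\bar f(\hat\theta)\|\ge1/4$. After the rescaling in Lemma 2, the gradient norm is at least $c/\sqrt T$ in family I and at least $c/T$ in family II. These are the claimed bounds. ∎

**Proof of Theorem 2.** *Privacy.* A call to $\mathrm{Est}(h,B,s')$ makes $d$ Gaussian releases, each of sensitivity $2B\sqrt{2\Lambda/d}/n$. Its total cost is $8\Lambda B^2/(n^2s'^2)$. A refresh therefore costs
$$\rho_0=\frac{288\Lambda^2d}{n^2\alpha^2},$$
and a difference step costs $\alpha^2q\rho_0$.

For $q=1$, the total is at most $2\rho_0/\alpha^2$. For $q=\lceil1/\alpha\rceil$, it is at most $(\lceil S/q\rceil+S\alpha^2q)\rho_0\le7\rho_0/\alpha$. The stated conditions on $N$ make these totals at most $\rho$.

*Accuracy.* For unit $z$, smoothness gives $|\Delta_z(\theta;x)-\langle\nabla\mathcal L(\theta;x),z\rangle|\le\phi/2$. Hence each queried scalar is within $\phi$ of the projection of a gradient or gradient difference of norm at most $B$.

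Each basis is drawn after these vectors are determined, and $\phi\le B\sqrt{2\Lambda/d}$. Thus no scalar is clipped, except with probability $2ndSe^{-\Lambda}=1/20$.

Without clipping, $g_t-\nabla\mathcal L(\theta_t)$ is the sum of two errors. The finite-difference error since the last refresh has norm at most $q\phi\sqrt d=\alpha/2$. The accumulated noise is an isotropic Gaussian with variance at most $2s^2$ per coordinate. Except with probability $Se^{-\Lambda}\le1/40$, its norm is at most
$$\sqrt2\,s\big(\sqrt d+\sqrt{2\Lambda}\big)\le\alpha/2$$
at every step. So, with probability at least $0.9$, we have $\|g_t-\nabla\mathcal L(\theta_t)\|\le\alpha$ throughout.

On this event, every step that does not stop satisfies
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\alpha\big(\|g_t\|-\alpha\big)+\frac{\alpha^2}{2}\le\mathcal L(\theta_t)-\frac{3\alpha^2}{2}.$$
The initial gap is at most one, so fewer than $S$ such steps are possible. The algorithm therefore stops at a point with $\|g_t\|\le3\alpha$, and there $\|\nabla\mathcal L(\theta_t)\|\le4\alpha$. ∎
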